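# Optimal Acceleration for Convex Minimization Problems with a Model That Is Neither Convex nor a Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—The $(\delta,L)$-model of Gasnikov and Tyurin is a convex lower bound on the objective. We show that acceleration needs neither property. The oracle may return any function that differs from the convex objective by at most $\frac L2\|x-y\|^q+\delta$, where $y$ is the requested point, $q>1$, and the norm is arbitrary. The minimax error of randomized methods after $N$ calls is then of order $LR^qN^{-(3q-2)/2}+RL^{1/q}\delta^{1-1/q}$. For $\delta=0$, a deterministic method attains the same accuracy with only $2^{O(\log^*N)}$ times as many calls.

**Keywords:** fast gradient descent, model of function, Taylor-like model, majorization–minimization, oracle complexity

## 1. INTRODUCTION

### 1.1. Motivation

Gasnikov and Tyurin [1], extending the inexact oracle of [2], showed that the fast gradient method can run on a model of the objective $F$. At a requested point $y$, it needs a function $m_y$ such that
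$$0\le F(x)-m_y(x)\le \tfrac L2\|x-y\|^2+\delta,\qquad m_y\ \text{is convex}.\tag{1}$$
Besides being accurate, the model must therefore be convex and lie below $F$. The proof in [1] uses both properties, as do later accelerated model-based methods [3, 4]. We ask what is lost if both are dropped and only accuracy is kept.

Such two-sided, or Taylor-like, models are standard in nonconvex optimization [5, 6]. They also arise for convex objectives, for instance when $F=f(c(x))$ is convex but $f$ is not monotone or the components of $c$ are not convex. The accelerated surrogate and prox-linear methods of [7, 8] obtain the rate $N^{-2}$ under assumptions that restore a convex lower bound. For models with error of order $q>2$, the rate $N^{1-q}$ is proved in [9, 10]. For monotone compositions of convex functions, it is improved to $N^{-q}$, up to logarithms, in [11].

For Taylor polynomials of smooth functions, the optimal rate $N^{-(3q-2)/2}$ is known [12–15]. Those methods evaluate the true gradient at the minimizer of the regularized model and use its closeness to the gradient of the model. If $F-m_y$ is nonsmooth, the corresponding subgradients can be arbitrarily far apart, and the argument fails.

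One special case can be handled by existing tools. For the Euclidean norm, $q=2$, and $\delta=0$, repeated minimization of the model solves a proximal subproblem at a linear rate. Catalyst [16] then gives the optimal complexity up to a logarithm, and its randomized version [17] removes the logarithm. Whether randomization is necessary is asked in [17]. For $q<2$, this approach breaks down, since near the solution of the subproblem the model error dominates the quadratic regularizer. We know of no earlier bound better than $N^{1-q}$ in that range.

We prove that, for every $q>1$ and every norm, the minimax error of randomized methods is of order
$$\frac{LR^q}{N^{(3q-2)/2}}+RL^{1/q}\delta^{1-1/q}.\tag{2}$$
The first term cannot be improved even for convex lower models. Thus, the two structural requirements in (1) affect only the sensitivity to $\delta$. For $q=3/2$, for example, the complexity falls from $\varepsilon^{-2}$ to $\varepsilon^{-4/5}$. We also prove that, for $\delta=0$, deterministic methods lose at most a factor $2^{O(\log^*N)}$, where $\log^*$ is the iterated logarithm. This improves on the logarithmic loss even in the Euclidean case with $q=2$.

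Several ingredients are borrowed. Lemma 2 is a constructive relative of the Brøndsted–Rockafellar theorem [18]. Random truncation of a telescoping sum comes from [19] and was applied to proximal acceleration in [17, 20]. Ball steps and damped momentum follow [21] and [14]. Section 3 uses the ideas of recursive regularization [22] and level methods [23]. The main new step is to refine a subgradient of the model on shrinking neighborhoods, without ever solving a fixed subproblem accurately.

Section 2 defines the model and presents the randomized method. Section 3 presents the deterministic method. Section 4 derives (2) and gives applications. The lower bounds are proved in the Appendix.

## 2. THE RANDOMIZED FAST METHOD WITH A TWO-SIDED MODEL

Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with dual norm $\|\cdot\|_*$. We study the problem $F(x)\to\min_{x\in Q}$ under the following assumptions.

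1. $Q$ is closed and convex. The function $F$ is convex and continuous on $Q$ and attains its minimum $F_*$ at $x_*$.
2. A continuous prox-function $d\ge0$, 1-strongly convex on $Q$ with respect to $\|\cdot\|$, is given, together with $R>0$ such that $d(x_*)\le R^2$.

The setting of [1] corresponds to the Bregman divergence $d=V(\cdot,x_0)$. We replace $Q$ by the compact set $\{x\in Q:d(x)\le R^2\}$. Strong convexity at the midpoint of two points shows that its diameter is at most $\sqrt8R<3R$. When taking subdifferentials, we extend functions by $+\infty$ outside $Q$. The letter $C$ denotes constants that depend only on $q$.

**Definition 1.** Let $q>1$, $L>0$, and $\delta\ge0$. A function $m_y:Q\to\mathbb R$ is a *two-sided $(\delta,L)$-model of order $q$* of $F$ at $y$ if
$$|F(x)-m_y(x)|\le\tfrac L2\|x-y\|^q+\delta\qquad\forall x\in Q.$$

The oracle is a fixed map $y\mapsto m_y$, and $q,L,\delta$ are known. We count oracle calls. Auxiliary problems involving only known functions are solved exactly, with ties broken by a fixed rule.

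**Lemma 1.** *Let $u_y$ be the closed convex envelope on $Q$ of $m_y+\frac L2\|\cdot-y\|^q+\delta$. Then*
$$F(x)\le u_y(x)\le F(x)+L\|x-y\|^q+2\delta\qquad\forall x\in Q.\tag{3}$$

**Proof.** Both inequalities hold before the envelope is taken. Taking it preserves the right one, and it preserves the left one because $F$ is closed and convex. ∎

If $m_y$ is closed and convex, no envelope has to be computed. Put $e(r)=2^{q+1}Lr^q$.

**Definition 2.** A pair $(x,v)\in Q\times\mathbb R^n$ is an *$r$-cut* if $F(w)\ge F(x)+\langle v,w-x\rangle-e(r)$ for all $w\in Q$ with $\|w-x\|\le r$.

By convexity of $F$ on the segment $[x,w]$, an $r$-cut satisfies
$$F(w)\ge F(x)+\langle v,w-x\rangle-e(r)\max\{1,\|w-x\|/r\}\qquad\forall w\in Q.\tag{4}$$

**Remark 1.** Let $\delta\le Lr^q$. By (3), $0\le u_y-F\le e(r)$ within distance $2r$ of $y$. Hence, $(x,v)$ is an $r$-cut whenever $\|x-y\|\le r$ and $v\in\partial u_y(x)$.

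The slope error $e(r)/r$ in (4) tends to zero with $r$. The next lemma halves $r$ in one call while changing $v$ only slightly.

**Lemma 2.** *Let $(x,v)$ be an $r$-cut, $\delta\le L(r/2)^q$, and*
$$x^+\in\operatorname*{Arg\,min}_{w\in Q}\Big\{u_x(w)-\langle v,w\rangle+\frac{4e(r)}r\|w-x\|\Big\}.$$
*By the optimality condition, there is $v^+\in\partial u_x(x^+)$ with $\|v^+-v\|_*\le4e(r)/r$. Then $\|x^+-x\|\le r/2$, and $(x^+,v^+)$ is an $(r/2)$-cut.*

**Proof.** Put $t=\|x^+-x\|/r$. Comparing $x^+$ with $x$ and using (3), we get
$$F(x^+)-\langle v,x^+-x\rangle+4e(r)t\le u_x(x)\le F(x)+e(r).$$
Together with (4), this gives $4t\le1+\max\{1,t\}$, so $t\le1/2$. Now apply Remark 1 with radius $r/2$. ∎

Fix $\rho>0$ with $\delta\le L\rho^q$, and let $\lambda=2^{(1-q)/2}\in(0,1)$. For $y\in Q$ and $r\ge\rho$, define the following *local procedure*.

First, find a minimizer $x^0$ of $u_y$ on $\{w\in Q:\|w-y\|\le r\}$, and put $U'=u_y(x^0)$. Since $y\in Q$ is an interior point of the ball, there is $v^0\in\partial u_y(x^0)$ such that $x^0$ minimizes $\langle v^0,\cdot\rangle$ on the whole ball. Thus,
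$$\langle v^0,y-x^0\rangle=r\|v^0\|_*.\tag{5}$$
By Remark 1, $(x^0,v^0)$ is an $r$-cut. Let $r_j=2^{-j}r$, and let $M$ be the largest integer with $r_M\ge\rho$. Repeated use of Lemma 2 defines $r_j$-cuts $(x^j,v^j)$ for $j\le M$.

Only a few of these cuts are computed. Draw an integer $I\ge0$ with $\mathsf P(I\ge j)=\lambda^j$, and return $x^0$, $U'$, and
$$g=v^0+\sum_{j=1}^{\min\{I,M\}}\lambda^{-j}(v^j-v^{j-1}),\qquad G=\|v^0\|_*+\frac{4e(r)}{r\lambda(1-\lambda)}.$$
Of these four outputs, only $g$ depends on $I$.

**Lemma 3.** *The local procedure makes at most $1/(1-\lambda)$ calls on average, and always $\|g\|_*\le G$. Moreover, for a constant $B$ depending only on $q$ and all $w\in Q$,*
$$F(w)\ge U'+rG+\langle\mathsf Eg,w-y\rangle-BLr^q-4^qL\rho^{q-1}\|w-y\|.\tag{6}$$

**Proof.** There are at most $1+I$ calls, and $\mathsf E(1+I)=1/(1-\lambda)$. Write $e=e(r)$. Lemma 2 gives
$$\|v^j-v^{j-1}\|_*\le4\lambda^{2(j-1)}e/r,\qquad\|x^j-y\|\le2r.$$
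Summing a geometric series yields $\|g\|_*\le G$. The expectation telescopes to $\mathsf Eg=v^M$.

Let $\ell_j(w)=F(x^j)+\langle v^j,w-x^j\rangle$. By (5) and Remark 1, $\ell_0(y)\ge U'-e+r\|v^0\|_*$. Applying the $(j-1)$th cut at $x^j$, we obtain
$$\ell_j(y)\ge\ell_{j-1}(y)-e(r_{j-1})+\langle v^j-v^{j-1},y-x^j\rangle\ge\ell_{j-1}(y)-9\lambda^{2(j-1)}e.$$
The ratio $e(r_M)/r_M$ is at most $e/r$. Since $r_M<2\rho$, it is also at most $4^qL\rho^{q-1}$. Therefore, (4) and $\|w-x^M\|\le2r+\|w-y\|$ imply
$$F(w)\ge\ell_M(y)+\langle v^M,w-y\rangle-3e-4^qL\rho^{q-1}\|w-y\|.$$
Combining these estimates gives (6) with
$$B=2^{q+1}\Big(4+\frac9{1-\lambda^2}+\frac4{\lambda(1-\lambda)}\Big).\qquad∎$$

We now insert the local procedure into a fast method.

**Algorithm**

**Input data:** a real number $N\ge1$. Put
$$\varepsilon_N=\frac{LR^q}{N^{(3q-2)/2}},\qquad\rho=\Big(\frac{\varepsilon_N}{LR}\Big)^{1/(q-1)},\qquad\mu=\frac R{\sqrt N},\qquad\bar A=\frac{R^2}{\varepsilon_N}.$$

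**Step 0:**
$$\phi_0:=d,\quad z_0:=\arg\min_Q\phi_0,\quad x_0:=\arg\min_Qu_{z_0},\quad U_0:=u_{z_0}(x_0),\quad A_0:=\bar AN^{-2q}.$$

**Step $k+1$:** If $A_k\ge\bar A$, stop and return $x_k$. Otherwise, put
$$\theta_k:=(A_0/A_k)^{1/(2q)},\qquad y_{k+1}:=(1-\theta_k)x_k+\theta_kz_k.$$
Run the local procedure at $y_{k+1}$ with $r=\mu\theta_k$ and a fresh $I$, obtaining $x^0,U',g,G$. Set
$$\alpha_{k+1}:=\min\{\theta_kA_k,\ \mu/G\},\qquad A_{k+1}:=A_k+\alpha_{k+1},$$
$$\phi_{k+1}:=\phi_k+\alpha_{k+1}\langle g,\cdot\rangle,\qquad z_{k+1}:=\arg\min_Q\phi_{k+1}.$$
If $U'<U_k$, set $(x_{k+1},U_{k+1}):=(x^0,U')$. Otherwise, set $(x_{k+1},U_{k+1}):=(x_k,U_k)$.

In every executed step, $1/N<\theta_k\le1$. Hence, $r\ge RN^{-3/2}\ge\rho$, as the local procedure requires. Also, $U_k\ge F(x_k)$. Define the nonnegative potential
$$P_k=A_k(U_k-F_*)+\phi_k(x_*)-\phi_k(z_k).$$

**Lemma 4.** *Let $\delta\le L\rho^q$. If step $k+1$ is executed, then, conditionally on the previous steps,*
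$$\mathsf EP_{k+1}\le P_k-\tfrac12\alpha_{k+1}\mu G+\alpha_{k+1}\eta_k,\qquad\eta_k=\varepsilon_N\Big(B\sqrt{\bar A/A_k}+3\cdot4^q\Big).$$

**Proof.** Write $\theta=\theta_k$, $\alpha=\alpha_{k+1}$, and $W_k=\phi_k(x_*)-\phi_k(z_k)$. Strong convexity of $\phi_k$ and the inequality $\alpha G\le\mu$ give
$$W_{k+1}-W_k\le\alpha\langle g,x_*-z_{k+1}\rangle-\tfrac12\|z_{k+1}-z_k\|^2\le\alpha\langle g,x_*-z_k\rangle+\tfrac12\alpha\mu G.\tag{7}$$
Apply (6) at $w=(1-\theta)x_k+\theta x_*$. At this point, $F(w)\le(1-\theta)U_k+\theta F_*$, and $w-y_{k+1}=\theta(x_*-z_k)$ has norm at most $3\theta R$. Furthermore, $L\rho^{q-1}R=\varepsilon_N$ and
$$\frac{Lr^q}\theta=L\mu^q\theta^{q-1}=\varepsilon_N\Big(\frac{\bar A}{A_k}\Big)^{(q-1)/(2q)}\le\varepsilon_N\sqrt{\bar A/A_k}.$$
Multiplying (6) by $\alpha/\theta$ therefore yields
$$\alpha\langle\mathsf Eg,x_*-z_k\rangle\le\frac\alpha\theta\big[(1-\theta)(U_k-F_*)-(U'-F_*)\big]-\alpha\mu G+\alpha\eta_k.\tag{8}$$
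Finally, since $\alpha/\theta\le A_{k+1}$ and $U_{k+1}=\min\{U_k,U'\}$,
$$A_{k+1}(U_{k+1}-F_*)\le\Big(A_{k+1}-\frac\alpha\theta\Big)(U_k-F_*)+\frac\alpha\theta(U'-F_*).\tag{9}$$
The numbers $\alpha$, $G$, and $U'$ do not depend on $I$. Adding (8), (9), and the expectation of (7) proves the claim. ∎

**Theorem 1.** *Suppose that $RL^{1/q}\delta^{1-1/q}\le\varepsilon_N$. Then the algorithm makes at most $CN$ calls on average, and its output $\hat x$ satisfies*
$$\mathsf EF(\hat x)-F_*\le\frac{CLR^q}{N^{(3q-2)/2}}.$$

**Proof.** The hypothesis is equivalent to $\delta\le L\rho^q$. In particular, $\delta\le LR^q$. By (3) and $A_0LR^q\le R^2$, we have $P_0\le(3^q+3)R^2$.

Let $K$ be the number of executed steps. We always have $A_{k+1}\le2A_k<2\bar A$, and hence
$$\frac{\alpha_{k+1}}{\sqrt{A_k}}\le(1+\sqrt2)\big(\sqrt{A_{k+1}}-\sqrt{A_k}\big).$$
Thus, on every trajectory,
$$\sum_{k<K}\alpha_{k+1}\eta_k\le(4B+6\cdot4^q)\,\varepsilon_N\bar A\le CR^2.$$

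Call a step *short* if $\alpha_{k+1}=\mu/G$, and *full* otherwise. In a short step, $\frac12\alpha_{k+1}\mu G=R^2/(2N)$. Let $S_k$ be the number of short steps among the first $\min\{k,K\}$ steps. Summing Lemma 4 gives, for every $k$,
$$\mathsf EP_{\min\{k,K\}}+\frac{R^2}{2N}\,\mathsf ES_k\le CR^2.\tag{10}$$
So the expected number of short steps is at most $CN$.

The sequence $t_k=(A_k/A_0)^{1/(2q)}$ increases from $1$, and the algorithm stops when it reaches $N$. In a full step, $t_{k+1}=t_k(1+1/t_k)^{1/(2q)}\ge t_k+1/(3q)$. Hence, there are at most $3qN$ full steps, and $\mathsf EK\le CN$. Lemma 3 now bounds the expected number of calls.

By Fatou's lemma, (10) implies $\mathsf EP_K\le CR^2$. It remains to note that $F(x_K)-F_*\le P_K/\bar A$. ∎

**Remark 2.** One may compute all $M=O(\log 2N)$ cuts and take $g=v^M$. The same proof then gives a deterministic method with the same accuracy, the same tolerance to $\delta$, and $CN\log2N$ calls.

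## 3. THE DETERMINISTIC FAST METHOD WITH A TWO-SIDED MODEL

In this section, $\delta=0$ and $\beta=2/(3q-2)$. To reduce the logarithm in Remark 2, we build accurate cuts rarely and make each of them deep. A deep cut is found by calling the method recursively on a small set.

**Definition 3.** A compact convex set $Z$ has *size $R$* if it is supplied with a continuous 1-strongly convex function $d$ such that $\max_Zd-\min_Zd\le R^2$. A *problem* $(Z,\Phi)$ consists of such a set, a finite closed convex function $\Phi$ on it, and an oracle returning, for $y\in Z$, a closed convex function $u_y$ with
$$\Phi\le u_y\le\Phi+L\|\cdot-y\|^q\quad\text{on }Z.$$
We put $\Omega_Z=L(3R)^q$.

The diameter of $Z$ is at most $3R$, so $u_y-\Phi\le\Omega_Z$. A call at $y$ reveals $\Phi(y)=u_y(y)$. The class of problems is closed under restriction to compact convex subsets and under addition of a known finite closed convex function. For $t\in(0,1]$, the set $(1-t)x+tZ$ has size $tR$, with the prox-function $w\mapsto t^2d(x+(w-x)/t)$.

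Let $T(\kappa)$ be the least number of calls with which a deterministic method solves every problem with error at most $\Omega_Z/\kappa$. The function $T$ is nondecreasing. Minimizing a single model shows that $T(\kappa)\le1$ for $\kappa\le1$. Moreover, $T$ is finite. Indeed, the errors $\Delta_k$ of the iteration $x_{k+1}=\arg\min_Zu_{x_k}$ satisfy $\Delta_1\le\Omega_Z$ and $\Delta_{k+1}\le(1-\theta)\Delta_k+\theta^q\Omega_Z$ for every $\theta\in[0,1]$. Thus, $\Delta_k/\Omega_Z\to0$ uniformly over all problems.

The next lemma converts accuracy in function value into a finite-difference form of the stronger accuracy in [1, Definition 4]. Put $b=4^{1/(q-1)}$.

**Lemma 5.** *Let $(Y,\Phi)$ be a problem, $\eta>0$, $J\ge0$ an integer, and $\tau=2^{-J}$. With at most $\sum_{j=0}^JT(2^{1-j}b\,\Omega_Y/\eta)$ calls, one can find $\bar x\in Y$ such that*
$$\Phi(\bar x+\tau(w-\bar x))\ge\Phi(\bar x)-2\tau\eta\qquad\forall w\in Y.\tag{11}$$

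**Proof.** For $x,w\in Y$, let
$$\pi(x,w)=\min\{t\in[0,1]:w\in(1-t)x+tY\}.$$
This is the gauge of $Y-x$ evaluated at $w-x$, so it is closed and convex in $w$. If $x'\in(1-s)x+sY$ and $w\in(1-t)x'+tY$, then $w\in(1-s)(1-t)x+(s+t-st)Y$. Hence,
$$\pi(x,w)\le\pi(x,x')+\pi(x',w).\tag{12}$$

Put $t_j=b^{-j}$, $e_j=2^{-j-1}t_{j+1}\eta$, and $c_j=(1-2^{-j})\eta$. We construct points $x_j\in Y$ satisfying
$$\Phi(w)+c_j\pi(x_j,w)\ge\Phi(x_j)-e_j\qquad\forall w\in Y.\tag{13}$$
Let $x_0$ be an $e_0$-minimizer of $\Phi$ on $Y$. For $j\ge1$, let $x_j$ be an $e_j$-minimizer of
$$\Psi_j=\Phi+c_j\pi(x_{j-1},\cdot)\quad\text{on}\quad Y_j=(1-t_j)x_{j-1}+t_jY.$$
If $w\in Y\setminus Y_j$, then $\pi(x_{j-1},w)>t_j$, and (13) for $j-1$ gives
$$\Psi_j(w)\ge\Phi(x_{j-1})-e_{j-1}+(c_j-c_{j-1})t_j=\Psi_j(x_{j-1}).$$
Since $x_{j-1}\in Y_j$, the point $x_j$ is an $e_j$-minimizer of $\Psi_j$ on all of $Y$. Together with (12), this proves (13) for $j$.

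Finding $x_j$ takes at most $T(t_j^q\Omega_Y/e_j)=T(2^{1-j}b\,\Omega_Y/\eta)$ calls. For $\bar x=x_J$, inequality (11) follows from (13), because $c_J\le\eta$, $e_J\le\tau\eta$, and $\pi(\bar x,\bar x+\tau(w-\bar x))\le\tau$. ∎

The following algorithm halves the error in a problem $(Z,\Phi)$ of size $R$ with optimal value $\Phi_*$.

**Algorithm**

**Input data:** $\kappa\ge1$, a point $x\in Z$ with $\Phi(x)-\Phi_*\le\Delta:=\Omega_Z/\kappa$, and an integer $l\ge1$.

**Step 0:** Request $\Phi(x)$, and put
$$Z':=Z,\quad\theta:=\frac1l,\quad\eta:=\frac{\theta\Delta}{16},\quad J=J(\kappa):=\Big\lceil\frac{\log_2(4\kappa)}{q-1}\Big\rceil,\quad\tau:=2^{-J}.$$

**Step $k+1$:** If $Z'$ is empty, return $x$. Otherwise, put
$$X:=\{z\in Z':d(z)\le\min_{Z'}d+R^2/l\},\qquad Y:=(1-\theta)x+\theta X.$$
Apply Lemma 5 to $(Y,\Phi)$, and call the oracle of $(Z,\Phi)$ at the resulting point $\bar x$. If $\Phi(\bar x)\le\Phi(x)-\theta\Delta/8$, make the *descent step* $x:=\bar x$. Otherwise, define
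$$H(z)=\Phi(\bar x)+\frac{u_{\bar x}(\bar x+\tau(z-\bar x))-\Phi(\bar x)}\tau$$
and make the *cutting step* $Z':=\{z\in Z':H(z)\le\Phi(x)-\Delta/4\}$.

The function $H$ is closed and convex, so $Z'$ remains compact and convex.

**Lemma 6.** *The algorithm returns a point with error at most $\Delta/2$, and the number of calls is at most*
$$1+9l\Big(1+\sum_{j=0}^JT\big(2^{-j}\cdot32b\kappa\,l^{-1/\beta}\big)\Big).\tag{14}$$

**Proof.** Consider a cutting step. Define $H_0$ by the formula for $H$ with $\Phi$ in place of $u_{\bar x}$. The function $H_0$ is convex, and convexity of $\Phi$ gives $H_0\le\Phi$. By the choice of $J$,
$$H_0\le H\le H_0+\tau^{q-1}\Omega_Z\le\Phi+\Delta/4\quad\text{on }Z.\tag{15}$$
For $z\in X$, inequality (11) and the failure of the descent test give
$$\Phi(x)-\frac{\theta\Delta}4<\Phi(\bar x)-2\eta\le H_0((1-\theta)x+\theta z)\le(1-\theta)\Phi(x)+\theta H(z).$$
Thus, $H(z)>\Phi(x)-\Delta/4$, and all of $X$ is removed. Each cutting step therefore either empties $Z'$ or increases $\min_{Z'}d$ by more than $R^2/l$. There are at most $l$ such steps. There are at most $8l$ descent steps, since each reduces $\Phi(x)$ by at least $\Delta/(8l)$.

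Fix a minimizer $x_*$ of $\Phi$ on $Z$. It is removed at some step, and at that step (15) gives
$$\Phi(x)-\Delta/4<H(x_*)\le\Phi_*+\Delta/4.$$
Since $\Phi(x)$ never increases, the output has error at most $\Delta/2$.

Finally, $X$ has size $Rl^{-1/2}$, so $Y$ has size $Rl^{-3/2}$. Therefore, $2b\,\Omega_Y/\eta=32b\kappa\,l^{-1/\beta}$, and Lemma 5 gives (14). ∎

Let $\log^*\kappa$ be the number of applications of $\log_2$ needed to bring $\kappa$ to a value at most $1$.

**Theorem 2.** *Let $\delta=0$ and $\kappa=L(3R)^q/\varepsilon\ge1$. Under the assumptions of Section 2, a deterministic method finds $\hat x\in Q$ with $F(\hat x)-F_*\le\varepsilon$ using at most*
$$C^{1+\log^*\kappa}\,\kappa^{2/(3q-2)}$$
*calls.*

**Proof.** By Lemma 1, $(Q,F)$ is a problem of size $R$, so it suffices to bound $T(\kappa)$. Put
$$S(\kappa)=\max\Big\{1,\ \sup_{1\le s\le\kappa}\frac{T(s)}{s^\beta}\Big\},\qquad\chi(\kappa)=J(\kappa)^{1/\beta}.$$
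Both functions are finite and nondecreasing. In Lemma 6, take $l=\lceil(32b\kappa)^\beta/J\rceil$. Then $32b\kappa\,l^{-1/\beta}\le\chi(\kappa)$ and $lJ\le C\kappa^\beta$. The sum in (14) is at most
$$\sum_{j=0}^J\big(1+2^{-j\beta}J\,S(\chi(\kappa))\big)\le CJ\,S(\chi(\kappa)).$$
Hence, halving the error $\Omega_Z/\kappa$ costs at most $C\kappa^\beta S(\chi(\kappa))$ calls.

One call gives error at most $\Omega_Z$. Now apply the algorithm successively with the parameters $1,2,4,\dots$ that are smaller than $\kappa$. The costs are dominated by a geometric series, so $T(\kappa)\le C\kappa^\beta S(\chi(\kappa))$. By monotonicity,
$$S(\kappa)\le C\,S(\chi(\kappa)).$$
Since $\chi$ grows as a power of the logarithm, there is $\kappa_0\ge2$, depending only on $q$, such that $\chi(\chi(\kappa))\le\log_2\kappa$ for $\kappa\ge\kappa_0$. For such $\kappa$, we get $S(\kappa)\le C^2S(\log_2\kappa)$. Iteration yields $S(\kappa)\le C^{2\log^*\kappa}S(\kappa_0)$. ∎

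## 4. CONSEQUENCES

### 4.1. The Minimax Error

Let $\mathcal E(N,\delta)$ be the best worst-case expected error of randomized methods that make at most $N$ calls on average. The worst case includes the dimension, the norm, $Q$, and $d$, all of which are known to the method.

**Theorem 3.** *For $N\ge1$ and $0\le\delta\le LR^q$, the quantity $\mathcal E(N,\delta)$ lies between two positive multiples of (2), with factors depending only on $q$.*

**Proof.** Let $C_1N$ be the bound on the number of calls in Theorem 1. Define $N_\delta\in[1,\infty]$ by $\varepsilon_{N_\delta}=RL^{1/q}\delta^{1-1/q}$. Run the algorithm of Section 2 with the parameter $\min\{\max\{1,N/C_1\},N_\delta\}$. With the parameter $1$ it makes a single call, so the budget is always respected. This proves the upper bound. The lower bound is proved in the Appendix. ∎

### 4.2. Comparison of One-Sided and Two-Sided Models

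Let $q=2$. With model (1), the gradient method of [1] reaches accuracy $O(\delta)$, and the fast method keeps its rate as long as $\delta=O(LR^2/N^3)$. With a two-sided model, the best dimension-free accuracy is of order $R\sqrt{L\delta}$, and the fast rate is retained exactly when $\delta=O(LR^2/N^4)$.

Dropping either structural requirement alone causes this loss. The hard models in the second part of the Appendix are affine, hence convex. Subtracting $\frac L2\|x-y\|^2+\delta$ from them gives nonconvex lower models that carry the same information, with $L$ and $\delta$ doubled.

### 4.3. Superposition of Functions

Let $F(x)=f(c(x))$ be convex, where $f$ is $L_f$-Lipschitz. Suppose that the Taylor polynomial $c_y$ of degree $p\ge1$ of the map $c$ satisfies $\|c(x)-c_y(x)\|\le L_c\|x-y\|^{p+\nu}$, with $\nu\in(0,1]$. Then $m_y=f\circ c_y$ is a two-sided $(0,2L_fL_c)$-model of order $p+\nu$. Theorem 1 gives
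$$\mathsf EF(\hat x)-F_*\le\frac{CL_fL_cR^{p+\nu}}{N^{(3(p+\nu)-2)/2}}.$$
Unlike in [1, Section 4.7] and [11], $f$ need not be monotone, and the components of $c$ need not be convex. For $p\ge2$ and $\nu=1$, the exponent $(3p+1)/2$ also exceeds the exponents $p$ and $p+1$ of [10, 11].

A small example is $F(x)=|x+x^3|=|x|+|x|^3$ on $[-1,1]$. Linearizing the inner function gives $m_y(x)=|(1+3y^2)x-2y^3|$. For $y\ne0$, this model lies above $F$ at the minimizer, and $F-m_y$ is not differentiable.

### 4.4. Majorization–Minimization

Any surrogate with $0\le m_y(x)-F(x)\le\frac L2\|x-y\|^q$ satisfies Definition 1. Thus, the rate $N^{1-q}$ of majorization–minimization [7, 9] can always be improved to $N^{-(3q-2)/2}$ for convex $F$. The surrogate need not be strongly convex, and its error need not be differentiable.

## 5. CONCLUSIONS

For a convex objective, the order of accuracy of a model alone determines the optimal convergence rate. Convexity of the model and the lower-bound property matter only for stability to noise. For randomized methods, we determined both effects up to factors depending only on $q$.

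Our bounds count oracle calls. For convex models, each call of the randomized method is accompanied by at most two convex auxiliary problems. For nonconvex models, computing the envelope in Lemma 1 may be expensive. The deterministic method has nested auxiliary problems and large constants. We have not determined whether its factor $2^{O(\log^*N)}$ is necessary.

## APPENDIX

We prove the lower bound in Theorem 3 by a variant of the classical hidden-coordinate construction [24]. Take the Euclidean norm, $Q=\{x\in\mathbb R^n:x\ge0,\ \|x\|\le R\}$, and $d=\frac12\|\cdot\|^2$. For $h>0$, a point of $Q$ has at most $R^2/h^2$ coordinates exceeding $h$.

Let $D=\lceil2N\rceil+1$. By Markov's inequality, the method makes at most $D-1$ calls with probability at least $1/2$. Consider its truncation, which makes exactly $D-1$ requests $y^1,\dots,y^{D-1}$ and outputs $y^D$. If the truncation has error at least $\varepsilon$ with probability at least $3/4$ on a random instance, then the original method has expected error at least $\varepsilon/4$ on some instance. It suffices to treat the two terms of (2) separately.

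**The first term.** Put $h=R/(6D^{3/2})$ and $a=\frac L2h^{q-1}$. Draw $i_1,\dots,i_D$ independently and uniformly from $\{1,\dots,n\}$, and let
$$F=\max_{k\le D}\ell_k,\qquad\ell_k(x)=-a(x_{i_k}+2kh).$$
Let $k(y)$ be the first $k$ with $y_{i_k}\le h$, or $D$ if there is none. The oracle returns $m_y=\max_{j\le k(y)}\ell_j$. For $j>k=k(y)$ and $x\in Q$,
$$\ell_j(x)-\ell_k(x)\le a(x_{i_k}-2h)\le a(\|x-y\|-h)\le\tfrac L2\|x-y\|^q.$$
So $m_y$ is a valid model, and it is even a convex lower bound with $\delta=0$.

Let $E_t$ be the event that $y^s_{i_k}\le h$ for all $s\le t$ and $k\ge s$. On $E_{t-1}$, we have $k(y^s)\le s$ for $s<t$. On this event, $y^t$ therefore coincides with a function of $i_1,\dots,i_{t-1}$ and the randomness of the method. A union bound shows that $E_D$ fails with probability at most $D^2R^2/(h^2n)$, which is below $1/4$ for large $n$. On $E_D$,
$$F(y^D)\ge\ell_D(y^D)\ge-3aDh=-\frac{aR}{2\sqrt D}.$$
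Setting the coordinates $i_1,\dots,i_D$ equal to $R/\sqrt D$ and all others to zero shows that $F_*\le-aR/\sqrt D$. The error is thus at least
$$\frac{aR}{2\sqrt D}=\frac{6^{1-q}}4\,\frac{LR^q}{D^{(3q-2)/2}}.$$

**The second term.** Let $\delta>0$, $h=\frac12(\delta/L)^{1/q}\le R/2$, and $a=\frac L4h^{q-1}$. Draw $i$ uniformly, and let $F(x)=-ax_i$. The oracle returns $m_y=0$ if $y_i\le h$, and $m_y=F$ otherwise. In the first case,
$$|F(x)|\le a(h+\|x-y\|)\le\tfrac L2\max\{h,\|x-y\|\}^q\le\tfrac L2\|x-y\|^q+\delta,$$
so the model is valid.

Consider the run in which every answer is zero. With probability at least $1-DR^2/(h^2n)$, all $D$ points of this run have $i$th coordinate at most $h$. It then coincides with the actual run, whose error is at least
$$a(R-h)\ge2^{-q-2}RL^{1/q}\delta^{1-1/q}.$$
Taking $n$ large completes the proof. ∎
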